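# An All-or-Nothing Memory–Sample Tradeoff for Robust Subspace Learning with Applications to Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) can recover a subspace when the number of random outliers grows like the square of the number of inliers. We prove that a one-pass algorithm cannot pass this quadratic barrier unless it has essentially enough memory to solve the problem by exhaustive search. Suppose that a fraction $\varepsilon$ of the data lie exactly on a subspace of fixed codimension in $\mathbb R^D$. Up to logarithmic factors, every one-pass algorithm needs either $D/\varepsilon^2$ samples or $D^2/\varepsilon$ bits of memory. The bound is unconditional and allows unlimited computation on exact real inputs. Both alternatives are tight: a projected Riemannian subgradient method succeeds with $\widetilde O(D/\varepsilon^2)$ samples and $\widetilde O(D)$ bits, and exhaustive search succeeds with $O(D/\varepsilon)$ samples and $\widetilde O(D^2/\varepsilon)$ bits. A second lower bound, for any number of passes, shows that the subgradient method also attains the smallest possible product of samples, passes and memory, up to logarithmic factors.

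## 1 Introduction

Fitting a linear subspace to data that consist mostly of outliers is a basic task in machine learning and computer vision [7, 15]. It is hardest when the subspace has small codimension. For a hyperplane in $\mathbb R^D$, the general guarantees for random sampling and for Tyler's estimator allow only a fraction of about $1/D$ of outliers [11, 17].

DPCP [23] goes much further when the outliers are random. With $N$ inliers, it tolerates a number $M$ of outliers of order $N^2$, up to a factor depending on the dimension [25]. Zhu, Ding, Tsakiris, Robinson and Vidal [24] extended this guarantee to every codimension, using a projected Riemannian subgradient method that converges linearly on the Grassmannian. In terms of the inlier fraction $\varepsilon$, these results need a sample size proportional to $1/\varepsilon^2$. However, $O(D/\varepsilon)$ samples already determine a hyperplane. This raises the question of whether the square is a weakness of DPCP or a limit on a whole class of methods.

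One line of evidence comes from statistical queries. For noiseless regression with oblivious contamination, [5] proves a lower bound of order $\sqrt D/\varepsilon^2$, up to logarithms, and conjectures that $D/\varepsilon^2$ is correct; see also [3]. Such bounds do not cover algorithms that keep individual points and look for exact linear relations among them. Low-degree predictions can also fail for subspace recovery [14].

Memory lower bounds, by contrast, allow arbitrary processing of individual points. The method of Raz [21] and its extractor formulation [10] apply to many discrete problems, and [9] shows that the required memory grows as the signal is diluted. For continuous data, [22, 19] show that at most quadratic memory limits the accuracy attainable in Gaussian regression. Multi-pass bounds for other planted models appear in [6, 8].

Subspace recovery presents two obstacles to the method of [21, 10, 9]. First, polynomially many samples suffice even with very little memory, so the problem has no extractor property as it stands. Second, an exact inlier has no bounded likelihood ratio, and storing a single point can make the posterior of the subspace nearly singular.

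Our results are as follows. Here the codimension is fixed and logarithmic factors are suppressed.

- Theorem 1 shows that a one-pass algorithm with fewer than $D^2/\varepsilon$ bits needs $D/\varepsilon^2$ samples, even to find a vector that is weakly correlated with a normal of the subspace. Equivalently, it tolerates at most $M\approx N^2/D$ outliers.
- Theorem 2 shows that an algorithm with $L$ samples, $T$ passes and $s$ bits needs $LTs\gtrsim D^2/\varepsilon^2$. Thus the exponent $2$ is optimal for every method whose memory and number of passes are polynomial in $D$ and $\log(1/\varepsilon)$.
- Theorem 3 and Proposition 2 give matching algorithms. The resulting one-pass tradeoff (Corollary 1) is all or nothing. Raising the memory from $D$ to nearly $D^2/\varepsilon$ does not reduce the sample size, which then drops to the information-theoretic limit.

## 2 Background and Notation

We identify an element of the Grassmannian $\mathbb G=\mathbb G(c,D)$ with an orthonormal basis $B\in\mathbb R^{D\times c}$. Let $\phi_1\le\dots\le\phi_c$ be the principal angles between $B$ and $B'$, and put
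$$\operatorname{dist}(B,B')=\Big(2\sum_i(1-\cos\phi_i)\Big)^{1/2},\qquad \operatorname{sep}(B,B')=\sin\phi_1 .$$
The uniform distribution on $\mathbb G$ is $\sigma$. For a subspace $E$, we write $P_E$ for its projector and $\sigma_E$ for the uniform distribution on $\{B:B\subset E\}$. We put $\mathcal N=N(0,I_D)$ and $\mathcal N_B=N(0,I_D-BB^\top)$. The total mass of a measure $\nu$ is $|\nu|$. Constants $C,C',C_0,C_1,\dots$ are absolute, and
$$\lambda=\log(D/\varepsilon).$$

**Definition 1** (Haystack model, cf. [16]). *Draw $B\sim\sigma$, and then draw $x_1,\dots,x_L$ independently from $\mathcal P_B=(1-\varepsilon)\mathcal N+\varepsilon\mathcal N_B$.*

The inliers lie in $B^\perp$. Normalizing the points gives the random spherical model of [24], with a binomial number of inliers. Our lower bounds therefore hold in that model too.

**Definition 2.** *An $(s,T)$-algorithm reads $x_1,\dots,x_L$ in order, $T$ times. It has a state $v\in\{0,1\}^s$, and on reading $x$ at step $t$ it moves to $\Phi_t(v,x)$. Its output is a function of its final state. All these maps are arbitrary measurable functions, and they may depend on a random seed that is not charged to the memory.*

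We say that an algorithm *finds a normal direction* if it outputs a unit vector $\widehat b$ with $\|B^\top\widehat b\|^2\ge1/\lambda$. This is much weaker than recovering $B$.

## 3 Lower Bounds for Algorithms with Bounded Memory

We first introduce a regularity condition for measures on the Grassmannian (§3.1), and then treat one pass (§3.2) and several passes (§3.3). All proofs are in the supplementary material.

### 3.1 Diffuse Measures on the Grassmannian

Formally, the density of $\mathcal N_B$ with respect to $\mathcal N$ is $(2\pi)^{-c/2}\int_{\mathbb R^c}e^{i\langle\xi,B^\top x\rangle}d\xi$. Its low-frequency part is $\psi(B^\top x)$, where
$$\psi(y)=(2\pi)^{-c/2}\int_{\|\xi\|\le\gamma}e^{i\langle\xi,y\rangle}\,d\xi,\qquad\gamma^2=C_0\lambda. \tag{1}$$

**Definition 3.** *A measure $\nu$ on $\mathbb G$ is diffuse if $|\nu|\le2$ and*
$$\int\operatorname{sep}(B,B')^{-D/8}\,\nu(dB')\le12^D\quad\text{for $\nu$-almost every }B .$$

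A diffuse measure may be singular with respect to $\sigma$, and any measure below a diffuse measure is diffuse. Averaging over such a measure erases the high frequencies of an inlier. From now on, $\kappa=10^{-3}$ and $\delta=e^{-3\lambda}$.

**Proposition 1.** *There are constants $C_0$ and $C$ such that the following holds when $c\le\lambda\le\sqrt D/C$. If $\nu$ is diffuse, then $\int\mathcal N_B\,\nu(dB)$ has a density $\int\psi(B^\top x)\,\nu(dB)+F_\nu(x)$ with respect to $\mathcal N$, and*
$$\mathbb E_{x\sim\mathcal N}\big(|F_\nu(x)|-\delta|\nu|\big)_+\le e^{-\kappa D}. \tag{2}$$

The proof adapts a Fourier recursion that Rao and Yehudayoff [20] developed for the Boolean cube.

### 3.2 One Pass

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $c\le\lambda\le\sqrt D/C$ and $\Gamma=(C\lambda/c)^{c/2}$. If*
$$s\le\frac{D^2}{C\lambda\Gamma\,\varepsilon}\qquad\text{and}\qquad L\le\frac{D}{C\lambda\Gamma\,\varepsilon^2}, \tag{3}$$
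*then every $(s,1)$-algorithm finds a normal direction with probability at most $e^{-D/(C\lambda)}$.*

For a hyperplane, $\lambda\Gamma$ is of order $\log^{3/2}(D/\varepsilon)$. More generally, $\lambda\Gamma=(D/\varepsilon)^{o(1)}$ whenever $c=o(\lambda)$.

The proof splits the samples into two kinds. *Smooth* samples carry only the signal (1), and there are too few of them to be informative even with unlimited memory. *Sharp* samples carry the rest. By Proposition 1, they look Gaussian as long as the posterior of $B$ is diffuse. We keep the posterior diffuse with a high-moment argument in the style of [21, 10, 9].

The main new step concerns the rare inlier that multiplies a posterior probability by an unbounded factor. We compare the posterior after such an inlier with the posterior in an easier problem, in which that inlier was revealed at the start. This leads to a joint induction over all problems with up to about $D/\lambda$ revealed inliers.

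### 3.3 Several Passes

**Theorem 2.** *There is a constant $C$ such that the following holds. Let $c\lambda\le\sqrt D/C$. If*
$$L\,T\,s\le\frac{D^2}{Cc^3\lambda\,\varepsilon^2},$$
*then every $(s,T)$-algorithm finds a normal direction with probability at most $1/10$.*

Theorem 2 applies to finite-precision implementations of the full-batch method of [24] and of iteratively reweighted least squares, which use one pass per iteration. Its proof follows the approach to distributed estimation in [2].

## 4 Applications

We now give two algorithms that match these bounds. For a target accuracy $\eta\in(0,1/2]$, let $\Lambda=\log(D/(\varepsilon\eta))$.

### 4.1 DPCP in One Pass

Algorithm 1 runs the method of [24] on fresh minibatches, after initializing it with the noisy power method [12]. As in [24], $\operatorname{sign}(a)=a/\|a\|$, and $\operatorname{orth}$ returns an orthonormal basis of the column space.

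---

**Algorithm 1** One-pass projected Riemannian subgradient method

Draw $V\sim\sigma$. Each average $\widehat{\mathbb E}$ is taken over $n$ new samples.

1. Repeat $K$ times: $V\leftarrow\operatorname{orth}\big(\varepsilon^{-1}\widehat{\mathbb E}[V-xx^\top V]\big)$.
2. For $k=0,\dots,K-1$, with $\mu_k=0.995^k/(32\varepsilon)$:
$$\mathcal G\leftarrow(I-VV^\top)\,\widehat{\mathbb E}[x\operatorname{sign}(x^\top V)],\qquad V\leftarrow\operatorname{orth}(V-\mu_k\mathcal G).$$

---

**Theorem 3.** *With $K=\lceil C\Lambda\rceil$ and $n=\lceil Cc^3DK/\varepsilon^2\rceil$, Algorithm 1 uses $O(cD\Lambda)$ bits and $O(c^3D\Lambda^2/\varepsilon^2)$ samples. Its output satisfies $\operatorname{dist}(V,B)\le\eta$ with probability at least $0.9$.*

### 4.2 Storing the Data

**Proposition 2.** *There is a one-pass algorithm with $O(cD/\varepsilon)$ samples and $O(cD^2\Lambda/\varepsilon)$ bits whose output satisfies $\operatorname{dist}(V,B)\le\eta$ with probability at least $0.9$.*

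Lemma 2 in the supplement shows that order $D/\varepsilon$ samples are necessary with any amount of memory. Together with Theorems 1 and 3 and Proposition 2, this gives the full tradeoff.

**Corollary 1.** *Fix $c$, let $D$ be large, and let $\lambda\le\sqrt D/C$. Let $L^\star(s)$ be the least sample size for which some $(s,1)$-algorithm achieves $\operatorname{dist}(V,B)\le1/2$ with probability $0.9$. There is a constant $A$, depending only on $c$, such that*
$$\frac{D}{A\lambda^{1+c/2}\varepsilon^2}\le L^\star(s)\le\frac{A\lambda^2D}{\varepsilon^2}\qquad\text{if}\quad A\lambda D\le s\le\frac{D^2}{A\lambda^{1+c/2}\varepsilon},$$
$$\frac{D}{A\varepsilon}\le L^\star(s)\le\frac{AD}{\varepsilon}\qquad\text{if}\quad s\ge\frac{A\lambda D^2}{\varepsilon}.$$

## 5 Conclusion and Discussion

At fixed codimension, the quadratic outlier tolerance of DPCP is optimal, up to logarithmic factors, among all one-pass algorithms that cannot store a dataset large enough to determine the subspace. The result concerns memory. It makes no claim about the running time of algorithms that store all their data.

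**More passes.** Theorem 2 is tight when $Ts=\widetilde O(D)$, but weakens as $Ts$ grows. We do not know whether the all-or-nothing behavior persists with logarithmically many passes.

**Higher codimension.** Theorem 1 loses a factor that is exponential in $c$. The exact tradeoff for $c\gg\lambda$ is not determined here.

**Dictionary learning.** The other application in [24] has a constant fraction of points on each of $D$ hyperplanes. Low frequencies alone are informative in that model at a nearly linear sample size, so it needs a different argument.

---

# Supplementary Material

In each lower bound, the constant $C$ in the statement is chosen last and is sufficiently large. In particular, $D$ is large and $\lambda^2/D$ is small. By averaging over the seed, we may assume that the algorithm is deterministic.

## A Basic Facts

**Lemma 1.** *Let $c\le D/16$, and let $E$ have dimension $n=D-j\ge7D/8$.*

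*(a) For a unit vector $u$, any $\theta\ge6c/n$ and any $r>0$,*
$$\sigma_E\{\|B^\top u\|^2\ge\theta\}\le e^{-n\theta/4},\qquad\sigma_E\{\|u-BB^\top u\|\le r\}\le(2r)^{n-c}.$$

*(b) We have $\sigma_E(dB)\,\mathcal N_B(dx)=\rho_E(x)\,\mathcal N(dx)\,\sigma_{E\cap x^\perp}(dB)$, where $\rho_E(x)\le(n/\|P_Ex\|^2)^{c/2}$.*

*(c) Let $E$ be uniformly random, and draw $B,B'$ independently from $\sigma_E$. Their joint law has density at most $\operatorname{sep}(B,B')^{-cj}$ with respect to $\sigma\otimes\sigma$.*

*Proof.* (a) Replacing $u$ by its normalized projection onto $E$ can only enlarge both events. The squared projection of a unit vector onto a random $m$-dimensional subspace of $\mathbb R^n$ lies beyond $\beta m/n$, on the side away from its mean, with probability at most $\exp(\frac m2(1-\beta+\log\beta))$ [4, Lemma 2.2]. Apply this with $m=c$ and with $m=n-c$.

(b) Under the left side, $x-P_Ex$ is an independent standard Gaussian in $E^\perp$. The vector $P_Ex$ is rotation invariant in $E$, and its squared norm is $\chi^2_{n-c}$. Hence $\rho_E(x)=\|P_Ex\|^{-c}/\mathbb E(\chi_n^2)^{-c/2}$, and Jensen's inequality gives the bound. By invariance, the conditional law of $B$ is $\sigma_{E\cap x^\perp}$.

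(c) Generate $B,B'$ as the column spaces of $G,G'$, whose columns are standard Gaussians in $E$. The matrix $X=[G,G']$ is invariant under left rotations, and $X^\top X$ is Wishart with $n$ degrees of freedom. Its density with respect to a standard Gaussian matrix is therefore proportional to
$$\det(X^\top X)^{-j/2}=\det(G^\top G)^{-j/2}\det(G'^\top G')^{-j/2}\prod_i(\sin\phi_i)^{-j}.$$
For a standard Gaussian matrix, $G^\top G$ is independent of the column space. So the required density is proportional to $\prod_i(\sin\phi_i)^{-j}$. This product is at least $1$, so the normalizing constant is at most $1$. ∎

**Lemma 2.** *Let $c\lambda\le D/16$ and $\lambda\geq 1$. For any estimator, the probability that there are at most $D/8$ inliers and a normal direction is found is at most $e^{-D/(5\lambda)}$.*

*Proof.* Condition on the samples and on which of them are inliers. By Lemma 1(b), $B\sim\sigma_E$, where $E$ is the orthogonal complement of the inliers. Apply Lemma 1(a). ∎

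## B Proof of Proposition 1

Let $\bar\nu$ be the measure on the unit sphere obtained by drawing $B$ from $\nu$ and then a uniform unit vector $b\in B$. Put $\varphi(z)=\int e^{i\langle b,z\rangle}\bar\nu(db)$.

Two subspaces that contain unit vectors in the same ball of radius $r$ have $\operatorname{sep}\le2r$. By diffuseness, every such ball has $\bar\nu$-measure at most $12^D(2r)^{D/8}$. Integrating over the radius gives
$$\int e^{-\rho^2\|b-z\|^2/2}\,\bar\nu(db)\le(C_1\sqrt D/\rho)^{D/8}\qquad(z\in\mathbb R^D,\ \rho>0). \tag{4}$$
Let $\rho_1=eC_1\sqrt D$. We claim that there is an absolute constant $r>0$ such that
$$\mathbb E_x\big(|\varphi(\rho x)|-2|\nu|e^{-r^2\rho^2}\big)_+\le4e^{-D/700}\qquad(0<\rho\le\rho_1). \tag{5}$$
This is trivial if $|\nu|<e^{-D}$, so assume otherwise. Below, $r$ is a sufficiently small constant.

**Step 1: many coordinates are unpredictable.** Let $Y=(\sqrt D/r)b+g$, where $b\sim\bar\nu/|\nu|$ and $g\sim\mathcal N$ are independent. By (4), the density of $Y$ is at most $e^D(C_1r)^{D/8}\le r^{D/10}$.

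Let $p_l$ be the conditional density of $Y_l$ given $Y_{<l}$, evaluated at $Y_l$, and let $S=\{l:p_l\le r^{1/20}\}$. Since $\prod_lp_l\le r^{D/10}$, we have
$$\prod_{l\in S}p_l\le r^{D/20}.$$

Let $q$ be the density of $N(0,r^{-2})$. For each fixed set $S'$, the product $\prod_{l\in S'}q(Y_l)/p_l$ has mean $1$. Outside an event of probability $2e^{-D}$, all these products are at most $(2e)^D$ and $\|Y\|\le2\sqrt D/r$. In that case $\prod_{l\in S}p_l\ge C_2^{-D}r^{|S|}$, and hence $|S|\ge D/40$.

Let $Y'_l$ be a fresh draw from the conditional law of $Y_l$ given $Y_{<l}$, and put $\tau=r^{-1/40}$. Given the past and $Y_l'$, the event that $l\in S$ and $|Y_l-Y_l'|\le\tau$ has probability at most $2r^{1/40}$. It occurs $D/80$ times or more with probability at most $2^D(2r^{1/40})^{D/80}\le e^{-D}$. Thus, with probability at least $1-3e^{-D}$,
$$|Y_l-Y_l'|>\tau\quad\text{for at least $D/80$ indices }l. \tag{6}$$

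**Step 2: the Fourier recursion.** This step follows [20]. Let $\omega=\rho r/\sqrt D\le eC_1r$, so that $\omega\tau\le1$. Define
$$f_l(Y_{<l})=\mathbb E\big[e^{i\omega\sum_{m\ge l}x_mY_m}\mid Y_{<l}\big],\qquad f'_{l+1}=f_{l+1}(Y_{<l},Y_l'),$$
$$\theta_l=\omega x_l(Y_l-Y'_l)+\arg f_{l+1}-\arg f'_{l+1}.$$
We use $\cos\theta\le\cos^2(\theta/2)$, the arithmetic-geometric mean inequality, and the symmetry between $Y_l$ and $Y_l'$. They give
$$|f_l|^2=\mathbb E\big[|f_{l+1}||f'_{l+1}|\cos\theta_l\mid Y_{<l}\big]\le\mathbb E\big[|f_{l+1}|^2\cos^2(\theta_l/2)\mid Y_{<l}\big].$$
Iterating, $|f_1|^2\le\mathbb E_{Y,Y'}\exp(-\sum_l\sin^2(\theta_l/2))$.

Fix $Y,Y'$ satisfying (6), and reveal $x_D,\dots,x_1$ in this order. The two arguments in $\theta_l$ depend on $x$ only through $x_{>l}$. So, for each index in (6), $\theta_l$ is conditionally Gaussian with standard deviation at least $\omega\tau$. With conditional probability at least $1/2$, its distance from $2\pi\mathbb Z$ is at least $\omega\tau/4$.

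By Azuma's inequality, this happens at least $D/320$ times, except with probability $e^{-D/640}$. In that case
$$\sum_l\sin^2(\theta_l/2)\ge\frac D{320}\Big(\frac{\omega\tau}{4\pi}\Big)^2\ge4\omega^2D.$$
It follows that $\mathbb E_x(|f_1|^2-e^{-4\omega^2D})_+\le4e^{-D/640}$. Since $\omega$ is small, Markov's inequality gives $|f_1|\le2e^{-2\omega^2D}$ except with probability $e^{-D/700}$.

Finally, $\varphi(\rho x)=|\nu|f_1e^{\omega^2\|x\|^2/2}$, and $\|x\|^2\le2D$ except with probability $e^{-D/8}$. Since $\omega^2D=r^2\rho^2$ and $|\varphi|\le2$, this proves (5).

**Step 3: integration over frequencies.** By (4),
$$\mathbb E_x|\varphi(\rho x)|^2=\iint e^{-\rho^2\|b-b'\|^2/2}\,\bar\nu(db)\bar\nu(db')\le2(C_1\sqrt D/\rho)^{D/8}.$$
Hence $(2\pi)^{-c/2}\int_{\|\xi\|>\rho_1}\mathbb E_x|\varphi(\|\xi\|x)|\,d\xi\le\rho_1^ce^{-D/16}$.

As $h\to0$, the subprobability measures $h^{-c}e^{-\|B^\top x\|^2/2h^2}\mathcal N(dx)$ converge weakly to $\mathcal N_B$. Their $\nu$-mixtures have densities $(2\pi)^{-c/2}\int e^{-h^2\|\xi\|^2/2}\varphi(\|\xi\|x)\,d\xi$. These converge in $L^1(\mathcal N)$ by dominated convergence. So the required density exists, and
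$$F_\nu(x)=(2\pi)^{-c/2}\int_{\|\xi\|>\gamma}\varphi(\|\xi\|x)\,d\xi. \tag{7}$$
Since $c\le\lambda$, for large $C_0$ we have
$$(2\pi)^{-c/2}\int_{\|\xi\|>\gamma}2e^{-r^2\|\xi\|^2}d\xi\le2r^{-c}e^{-r^2\gamma^2/2}\le\delta.$$
By (5), the left side of (2) is at most $\rho_1^c(4e^{-D/700}+e^{-D/16})$. This is at most $e^{-\kappa D}$, because $\rho_1^c=e^{O(\lambda^2)}$. ∎

We take (7) as the pointwise definition of $F_\nu$, with the value $+\infty$ on the null set where the integral does not converge absolutely.

## C Proof of Theorem 1

If $\varepsilon\Gamma>1/40$, then (3) gives $\varepsilon L\le40D/(C\lambda)$. There are then at most $D/8$ inliers except with probability $2^{-D/8}$, and Lemma 2 proves the theorem. So assume $\varepsilon\Gamma\le1/40$, and set
$$J=\Big\lfloor\frac{\kappa D}{12\lambda}\Big\rfloor,\qquad k=\frac{\kappa D}{40\,\varepsilon\Gamma},\qquad\zeta=e^{-\kappa D/2}.$$
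The hypotheses give
$$k\ge1,\qquad cJ\le D/8,\qquad s\le kJ/2,\qquad L\varepsilon^2\Gamma\le J/24,\qquad L\le e^{2\lambda},$$
and $J/\lambda$ is large.

### C.1 Reduction to Sharp Samples

The ball of radius $\gamma$ in $\mathbb R^c$ has volume at most $(2\pi e\gamma^2/c)^{c/2}$. Hence $|\psi|\le\Gamma$, and Plancherel's identity gives $\mathbb E_{\mathcal N}\,\psi(B^\top x)^2\le\Gamma$. Also $m=\mathbb E_{\mathcal N}\,\psi(B^\top x)$ lies in $[0,1]$. Define
$$\mathcal P_B^{\rm smooth}=\big(1+2\varepsilon(\psi(B^\top x)-m)\big)\mathcal N,$$
$$\mathcal P_B^{\rm sharp}=q_B\,\mathcal N+2\varepsilon\,\mathcal N_B,\qquad q_B(x)=1-2\varepsilon\big(1-m+\psi(B^\top x)\big).$$
Both are probability measures, their average is $\mathcal P_B$, and $0\le q_B\le1+2\varepsilon\Gamma$. We may therefore generate each sample by first choosing its kind with a fair coin.

Let $\mathbb P_0$ be the experiment in which the smooth samples are replaced by draws from $\mathcal N$. The likelihood ratio of the true experiment has second moment at most $(1+4\varepsilon^2\Gamma)^L\le e^{J/6}$ under $\mathbb P_0$. By Cauchy–Schwarz,
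$$\mathbb P(\text{success})\le e^{J/12}\,\mathbb P_0(\text{success})^{1/2}.$$
Under $\mathbb P_0$ we can fix the coins and the replaced samples, since they are independent of $B$. What remains is an $(s,1)$-algorithm reading at most $L$ sharp samples. We again call their number $L$. **It suffices to show that this algorithm succeeds with probability at most $e^{-J/3}$.**

### C.2 A Family of Truncated Processes

Let $Q_t$ be the law of the state at time $t$ when all inputs come from $\mathcal N$. For a Borel set $\mathcal A\subset\mathbb G$, put
$$\operatorname{cap}(\mathcal A)=\sup\{\sigma_E(\mathcal A):\operatorname{codim}E\le J\}.$$
This set function is countably subadditive. Call $\mathcal A$ *thin* if $\operatorname{cap}(\mathcal A)\le e^{-J}$. By Lemma 1(a), the set of $B$ on which a given output succeeds is thin.

Applying Lemma 1(a) to an $r$-net of the unit sphere of $B_0$, of size at most $(3/r)^c$, also gives
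$$\operatorname{cap}\{B:\operatorname{sep}(B,B_0)<r\}\le(8r)^{D/2}. \tag{8}$$

For every $E$ of codimension at most $J$, we define weights $w_t^E(v,B)$ for $B\subset E$. They represent the probability, given $B$, of being in state $v$ at time $t$ without having been stopped. One should think of $E^\perp$ as the span of some inliers that were revealed in advance. We write $w_t=w_t^{\mathbb R^D}$.

Initially, $w_0^E(v,B)$ is the indicator of the initial state. The construction will maintain
$$\int w_t^E(v,B)\,\sigma_E(dB)\le(1+t\delta)Q_t(v)\le2Q_t(v). \tag{9}$$
States with $Q_t(v)=0$ thus carry no mass, and we discard them. The step from $t$ to $t+1$ has three parts.

**(i) Remove concentrated mass.** Enumerate the sets in (8) with rational $r$ and with $B_0$ in a countable dense subset of $\mathbb G$. For each state $v$, build a set $\mathcal H_{t,v}$, starting from the empty set. Add the next set $\mathcal C$ if its part not yet covered has mass greater than $2e^JQ_t(v)\operatorname{cap}(\mathcal C)$ under $w_t(v,\cdot)\sigma$. By (9), the capacities of the added sets sum to at most $e^{-J}$. So $\mathcal H_{t,v}$ is thin.

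Put $u_t(v,B)=w_t(v,B)\mathbf 1\{B\notin\mathcal H_{t,v}\}$. By construction and continuity of $\operatorname{sep}$, every set $\{\operatorname{sep}(\cdot,B)\le r\}$ has mass at most $2e^JQ_t(v)(8r)^{D/2}$ under $u_t(v,\cdot)\sigma$. Summing over dyadic values of $r$ gives
$$\int\operatorname{sep}(B,B')^{-D/4}\,u_t(v,B')\,\sigma(dB')\le4^DQ_t(v)\quad\text{for every }B. \tag{10}$$

**(ii) Make every slice diffuse.** Define
$$U_t^E(v,B)=\int\operatorname{sep}(B,B')^{-D/8}\,u_t(v,B')\,\sigma_E(dB'),$$
$$\widetilde w_t^E=\min\{w_t^E,u_t\}\,\mathbf 1\{U_t^E\le12^DQ_t(v)\}.$$
Then $\nu_v^E=\widetilde w_t^E(v,\cdot)\sigma_E/Q_t(v)$ is diffuse for every $E$. By (10), $\widetilde w_t^{\mathbb R^D}=u_t$.

**(iii) Read a sample.** Call $x$ *good* for $(E,v)$ if $F_{\nu_v^E}(x)\le3\delta$ and $\|P_Ex\|^2\ge\frac12\dim E$. Set
$$w_{t+1}^E(v',B)=\sum_v\int\limits_{\substack{x\text{ good}\\ \Phi_{t+1}(v,x)=v'}}\Big[\widetilde w_t^E(v,B)\,q_B(x)\,\mathcal N(dx)+2\varepsilon\min\big\{\widetilde w_t^E(v,B),\,w_t^{E\cap x^\perp}(v,B)\big\}\,\mathcal N_B(dx)\Big]. \tag{11}$$
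When $\operatorname{codim}E=J$, the minimum is replaced by $\widetilde w_t^E(v,B)$.

Fix a Borel set $\mathcal A$, and put
$$a_t^E(v)=\frac1{Q_t(v)}\int_{\mathcal A}w_t^E(v,B)\,\sigma_E(dB).$$
Integrate the bracket in (11) over $B\in\mathcal A$ against $\sigma_E$, and restrict it to good $x$. By Proposition 1, the result has the form $Q_t(v)h(v,x)\mathcal N(dx)$. Moreover,
$$a_{t+1}^E(v')=\mathbb E_{Q_t\otimes\mathcal N}\big[h(v,x)\mid\Phi_{t+1}(v,x)=v'\big]. \tag{12}$$

Let $\nu$ be the restriction of $\nu_v^E$ to $\mathcal A$, so that $|\nu|\le a_t^E(v)$. The two entries of the minimum give two bounds:
$$h(v,x)\le|\nu|+2\varepsilon F_\nu(x), \tag{13}$$
$$h(v,x)\le(1+2\varepsilon\Gamma)\,a_t^E(v)+2\varepsilon\Gamma\,a_t^{E\cap x^\perp}(v)\qquad(\operatorname{codim}E<J). \tag{14}$$
For (14) we used Lemma 1(b), together with $\rho_E(x)\le2^{c/2}\le\Gamma$ for good $x$.

When $\mathcal A=\mathbb G$, goodness and (13) give $h\le a_t^E(v)+\delta$. By (12), this proves (9) at time $t+1$ and completes the construction.

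### C.3 The Moment Bound

**Lemma 3.** *If $\mathcal A$ is thin and $E$ has codimension $j\le J$, then $\|a_t^E\|_{L^k(Q_t)}\le2(1+3\delta)^te^{j-J}$.*

*Proof.* For $t=0$ this follows from thinness, and for $j=J$ it follows from (9). Assume it at time $t$ for all $E$. Fix $j<J$ and write $A=2(1+3\delta)^te^{j-J}$. By (12) and Jensen's inequality, it suffices to bound $\|h\|_k$ in $L^k(Q_t\otimes\mathcal N)$.

Call $(v,x)$ *exceptional* if $F_\nu(x)>\delta(|\nu|+e^{-J})$. By (2), for each $v$ this has probability at most $e^{J-\kappa D}/\delta\le\zeta$.

Off the exceptional set, (13) gives $h\le(1+\delta)a_t^E(v)+\delta e^{-J}$. This function has norm at most $(1+2\delta)A$.

On the exceptional set we use (14), Minkowski's inequality, and the induction hypothesis for $E\cap x^\perp$. Since $\zeta^{1/k}=e^{-20\varepsilon\Gamma}$,
$$\|h\,\mathbf 1_{\rm exc}\|_k\le\big[(1+2\varepsilon\Gamma)e^{-20\varepsilon\Gamma}+2e\,\varepsilon\Gamma\big]A\le(1-3\varepsilon\Gamma)A.$$
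Now $(1-3\varepsilon\Gamma)^k\le e^{-3\kappa D/40}\le\delta$. Therefore
$$\|h\|_k\le\big((1+2\delta)^k+\delta\big)^{1/k}A\le(1+3\delta)A. \qquad∎$$

The memory bound enters only in the following consequence. Let a thin set $\mathcal A_v$ be assigned to each state $v$. Since $(1+3\delta)^L\le2$, Lemma 3 with $E=\mathbb R^D$ and $\mathcal A=\mathcal A_v$ gives $a_t^{\mathbb R^D}(v)\le4e^{-J}Q_t(v)^{-1/k}$. By Hölder's inequality,
$$\sum_v\int_{\mathcal A_v}w_t(v,B)\,\sigma(dB)\le4e^{-J}\sum_vQ_t(v)^{1-1/k}\le4e^{-J}2^{s/k}\le4e^{-J/2}. \tag{15}$$

### C.4 The Truncation Removes Little Mass

For a family $f^E(v,B)$, write $\langle f\rangle_j=\mathbb E_E\sum_v\int f^E(v,B)\,\sigma_E(dB)$, where $E$ is uniform of codimension $j$. Put
$$\Delta_t^j=\langle(w_t-w_t^E)_+\rangle_j\quad(j\le J),\qquad\Delta_t^{J+1}=0.$$

**Loss in (ii).** This is the energy argument for slicing measures [18]. Markov's inequality, Lemma 1(c), the bound $cj\le D/8$ and (10) give
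$$\big\langle u_t\mathbf 1\{U_t^E>12^DQ_t\}\big\rangle_j\le\sum_v\frac{\iint\operatorname{sep}(B,B')^{-D/4}\,u_t(v,B)\,u_t(v,B')\,\sigma(dB)\sigma(dB')}{12^DQ_t(v)}\le3^{-D}\le\zeta. \tag{16}$$

**Loss in (iii).** Let $\mathcal T$ be the untruncated transition, which is monotone and preserves $\sum_v f(v,B)$. Write $w_{t+1}^E=\mathcal T\widetilde w_t^E-e_t^E$, where $e_t^E\ge0$.

By (2) and a chi-square tail bound, the points that are not good have $\mathcal N$-measure at most $e^{-\kappa D}/\delta+e^{-D/20}$. By (2) again, the integral of $|\nu_v^E|+2\varepsilon F_{\nu_v^E}$ over these points is at most $\zeta$.

Suppose that $E$ is uniform of codimension $j$, $B\sim\sigma_E$ and $x\sim\mathcal N_B$. By rotation invariance, $E\cap x^\perp$ is uniform of codimension $j+1$, and $B$ is uniform in it. Since $\widetilde w_t^E\le w_t$, the minimum in (11) loses at most $\Delta_t^{j+1}$ on average. Hence
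$$\langle e_t\rangle_j\le\zeta+\Delta_t^{j+1}. \tag{17}$$

**The recursion.** Since $w_{t+1}\le\mathcal Tu_t$, we have
$$(w_{t+1}-w_{t+1}^E)_+\le\mathcal T(u_t-\widetilde w_t^E)+e_t^E.$$
Also $u_t-\widetilde w_t^E\le(w_t-w_t^E)_++u_t\mathbf 1\{U_t^E>12^DQ_t\}$. By (16) and (17),
$$\Delta_{t+1}^j\le\Delta_t^j+\Delta_t^{j+1}+2\zeta.$$
Starting from $\Delta_0^j=0$, induction on $t$ gives $\Delta_t^j\le2\zeta\sum_{i=1}^{J-j+1}\binom ti$. In particular,
$$\Delta_t^1\le2\zeta(L+1)^J\le2e^{-\kappa D/4}.$$

**Conclusion.** Apply (15) to the sets $\mathcal H_{t,v}$, and (17) with $j=0$. The process $w_t$ loses mass at most $4e^{-J/2}+\zeta+\Delta_t^1\le5e^{-J/2}$ per step.

The weights $w_t$ are bounded above by the true state probabilities. Applying (15) at time $L$ to the sets on which the outputs succeed, we find that the success probability is at most
$$(5L+4)e^{-J/2}\le e^{-J/3}.$$
By §C.1, the original algorithm succeeds with probability at most $e^{-J/12}\le e^{-D/(C\lambda)}$. ∎

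## D Proof of Theorem 2

We use two published inequalities.

**(BL)** [1] Let $U$ be Haar distributed on $SO(D)$, and let $U_1,\dots,U_p$ be disjoint blocks of its columns. For nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(U_i)^{1/2}\le\prod_i\big(\mathbb Ef_i(U_i)\big)^{1/2}.$$
By the variational formula for relative entropy, it follows that $\sum_iI(U_i;W)\le2I(U;W)$ for any jointly distributed $W$.

**(H)** [13, 2] Consider a blackboard protocol whose players have independent inputs, each drawn from one of two specified laws. For $z\in\{0,1\}^R$, let $\Pi_z$ be the law of the transcript when $z$ selects these laws. The Hellinger distance satisfies $d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C'\sum_id_H^2(\Pi_{\mathbf 0},\Pi_{e_i})$.

Let $j_0=\lfloor D/(C_3c^2\lambda)\rfloor$, with $C_3$ large, and let $n=\lfloor j_0/(2\varepsilon)\rfloor$. The hypothesis gives $j_0\ge20\lambda$. So $n$ samples contain more than $j_0$ inliers with probability at most $e^{-j_0/6}\le\delta$.

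**Lemma 4.** *Let $X$ consist of at most $n$ samples from the haystack model. If $W=W(X)$ takes at most $2^m$ values, where $m\ge1$, then $I(B;W)\le20\,\varepsilon cm/D$.*

*Proof.* Let $S$ be the set of inlier indices. It is independent of $B$, so $I(B;W)\le I(B;W\mid S)$. Sets with $|S|>j_0$ contribute at most $\delta m\le\varepsilon m/D$.

Fix $S$ with $|S|=j\le j_0$, and let $E$ be the orthogonal complement of $X_S$. Then $E$ is uniform, and $B\sim\sigma_E$ given $X$. Choose $U$ uniformly from $SO(D)$, subject to its first $D-j$ columns spanning $E$. These columns contain $\lfloor(D-j)/c\rfloor$ disjoint blocks of size $c$. The span of each block has the same joint law with $W$ as $B$ does. By (BL),
$$I(B;W)\le\frac{4c}D\,I(X_S;W). \tag{18}$$

By Lemma 1(b), the density $\rho$ of $X_S$ with respect to $\mathcal N^{\otimes j}$ is at most $\prod_{i<j}((D-i)/y_i)^{c/2}$. Under the law of $X_S$, the $y_i$ are independent $\chi^2_{D-i-c}$ variables. We use $\mathbb E(\chi_p^2)^{-q}\le(p-2q)^{-q}$ with $q=c\lceil2\lambda\rceil$. Markov's inequality applied to $\rho^{2q/c}$ gives
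$$\mathbb P(\rho>e)\le\exp\big(-4\lambda+C'jc^2\lambda^2/D\big)\le\delta.$$

Let $I_0$ and $W_0$ denote mutual information and the law of $W$ when all samples come from $\mathcal N$. The channel from $X_S$ to $W$ is the same in both experiments. We condition on whether $\rho\le e$, and use that mutual information is at most the average divergence from any fixed law. With $H$ denoting binary entropy, this gives
$$I(X_S;W)\le H(\delta)+\delta m+\mathbb E\big[\mathbf 1\{\rho\le e\}\operatorname{KL}(P_{W\mid X_S}\,\|\,W_0)\big]\le\varepsilon m+e\,I_0(X_S;W). \tag{19}$$

The samples are independent under $I_0$, so $I_0(X_S;W)\le\sum_{i\in S}I_0(x_i;W\mid x_{<i})$. The average of the right side over $S$ is $\varepsilon I_0(X;W)\le\varepsilon m$. Combining this with (18) and (19) proves the lemma. ∎

If $L\le n$, Theorem 2 follows from Lemma 2. Otherwise, divide the stream into $R\le2L/n$ consecutive blocks of length at most $n$, and give each block to a player. In each pass, every player writes down the state at the end of its block.

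We compare three transcript laws:

- $\Pi$, where every block has its own independent uniform subspace;
- $\Pi_B$, where all blocks use $B$;
- $\Pi_{B,i}$, where only block $i$ uses $B$ and the others are as in $\Pi$.

Note that $\mathbb E_B\Pi_{B,i}=\Pi$. Given the other blocks, the transcript is a function of block $i$ with at most $2^{Ts}$ values. Since squared Hellinger distance is at most relative entropy, Lemma 4 gives
$$\mathbb E_B\,d_H^2(\Pi_{B,i},\Pi)\le20\,\varepsilon cTs/D.$$
Applying (H) for each $B$, we obtain
$$\mathbb E_B\,d_H^2(\Pi_B,\Pi)\le C_4\,\frac{LTs\,\varepsilon^2c^3\lambda}{D^2}\le\frac{C_4}C.$$
Under $\Pi$ the output is independent of $B$, so it succeeds with probability at most $e^{-D/(4\lambda)}$ by Lemma 1(a). The true success probability is therefore at most $e^{-D/(4\lambda)}+\sqrt{2C_4/C}\le1/10$. ∎

## E Proof of Theorem 3

**Initialization.** Each matrix in the first phase has the form $BB^\top V+Z$. Conditionally on $V$,
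$$\mathbb E\|Z\|_F^2\le\frac{3cD}{n\varepsilon^2},\qquad\mathbb E\|B^\top Z\|_F^2\le\frac{3c^2}{n\varepsilon^2}.$$
Let $\phi$ be the largest principal angle between $V$ and $B$. Standard bounds on the extreme singular values of Gaussian matrices give $\cos\phi\ge1/(C'\sqrt{cD})$ initially, with probability $0.98$.

By Markov's inequality and a union bound, with probability $0.98$ all $K$ steps satisfy $\|Z\|\le1/(8\sqrt c)$ and $\|B^\top Z\|\le1/(2C'\sqrt{cD})$. The next angle $\phi'$ then obeys
$$\tan\phi'\le\frac{\|Z\|}{\cos\phi-\|B^\top Z\|}\le\frac{1+\tan\phi}{4\sqrt c}.$$
This preserves the lower bound on the cosine. After $K$ steps, $\tan\phi\le1/(2\sqrt c)$, and hence $\operatorname{dist}(V,B)<1$.

**The subgradient phase.** Suppose that $\operatorname{dist}(V,B)\le1$. Choose bases so that $V^\top B=\operatorname{diag}(\cos\phi_i)$. All these cosines are at least $1/2$.

By symmetry, the outliers contribute zero to $\mathbb E\mathcal G$. An inlier $x$ satisfies $B^\top x=0$, so
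$$\big\langle V-B,\,(I-VV^\top)x\operatorname{sign}(x^\top V)\big\rangle=\frac{x^\top V(V^\top B)V^\top x}{\|V^\top x\|}\ge\tfrac12\|V^\top x\|.$$
For an inlier, $V^\top x$ has independent coordinates with standard deviations $\sin\phi_i$. Hence $\mathbb E\|V^\top x\|\ge\operatorname{dist}(V,B)/\sqrt\pi$.

We also have $\|\mathbb E\mathcal G\|_F\le\varepsilon$ and $\mathbb E\|\mathcal G-\mathbb E\mathcal G\|_F^2\le D/n$. With probability $0.98$, all $K$ sampling errors are at most $\varepsilon/40$. In that case
$$\langle V-B,\mathcal G\rangle\ge\tfrac\varepsilon4\operatorname{dist}(V,B),\qquad\|\mathcal G\|_F\le2\varepsilon.$$
This is the Riemannian regularity condition of [24] at the current iterate. Let $d_k$ be the distance at step $k$. The one-step inequality [24, supplement, (12)] gives
$$d_{k+1}^2\le d_k^2-\tfrac12\varepsilon\mu_kd_k+4\varepsilon^2\mu_k^2.$$
If $d_k\le0.995^k$, then $d_{k+1}\le\sqrt{1-3/256}\cdot0.995^k<0.9942\cdot0.995^k$. By induction, $d_K\le\eta$.

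The state consists of $V$ and one running sum of size $D\times c$. Keeping $O(\Lambda)$ bits per entry makes all rounding errors smaller than any prescribed constant power of $\varepsilon\eta/D$. The slack in the inequalities above absorbs these errors. ∎

## F Proof of Proposition 2

Let $L=\lceil100cD/\varepsilon\rceil$ and $\tau=(\varepsilon\eta/(30D))^2$. For each sample with $\|x\|\le2\sqrt D$, store a vector $\widetilde x$ within distance $\tau$ of it. This takes $O(LD\Lambda)$ bits.

Take a $\tau/(2\sqrt D)$-net, in operator norm, of the orthonormal $D\times c$ matrices. It can be chosen with at most $\tau^{-2cD}$ elements. Output the element $V$ that maximizes the number of stored points with $\|V^\top\widetilde x\|\le2\tau$.

The net point closest to $B$ counts every stored inlier. Each sample is a stored inlier with probability at least $3\varepsilon/4$, so this count is at least $\varepsilon L/2$ with probability at least $0.95$.

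Now suppose that $\operatorname{dist}(V,B)>\eta$. Then $V$ contains a unit vector along which both inliers and outliers have standard deviation at least $\eta/\sqrt{2c}$. Each sample is therefore counted with probability at most $p=3\tau\sqrt{2c}/\eta$. The count reaches $\varepsilon L/2$ with probability at most
$$(2ep/\varepsilon)^{\varepsilon L/2}\le\tau^{\varepsilon L/4}\le\tau^{25cD}.$$
A union bound over the net completes the proof. ∎
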